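# ALMOST LINEAR TIME ε-SCALING FOR SEPARABLE CONVEX COST NETWORK FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic method for single commodity network flow problems with separable convex costs whose conjugates are real-valued and can be evaluated. On a connected network with $A$ arcs, it starts from prices that satisfy $\epsilon^0$-complementary slackness with some feasible flow. It finds an exactly feasible flow and prices satisfying $\epsilon$-complementary slackness in $A^{1+o(1)}\lceil\log_2(\epsilon^0/\epsilon)\rceil$ real arithmetic operations, comparisons, and evaluations. The bound does not otherwise depend on the cost functions, capacities, or supplies, and no smoothness is assumed. Earlier published bounds of this kind grow at least as the product of the numbers of nodes and arcs. The method keeps a probability density for the price differential of each arc, and uses a known data structure for minimum ratio cycles.

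## 1. INTRODUCTION

Let a connected directed graph without loops have $N$ nodes and $A$ arcs. For a flow vector $x$, let $\operatorname{div}x$ be the vector of net outflows from the nodes. For a price vector $p$ and an arc $e=(i,j)$, let $t_e(p)=p_i-p_j$. Our subject is the problem

$$\text{minimize }\sum_e f_e(x_e)\qquad\text{subject to }\operatorname{div}x=s, \tag{P}$$

where the $f_e:\Re\to(-\infty,\infty]$ are closed, proper, and convex. A flow is *feasible* if it satisfies the constraint and has finite cost. The dual problem [Roc84] is

$$\text{minimize } q(p)=\sum_e q_e(t_e(p))-s\cdot p,\qquad q_e(t)=\sup_\xi\{\xi t-f_e(\xi)\}. \tag{D}$$

As in Bertsekas, Polymenakos, and Tseng [BPT98], *every $q_e$ is assumed to be real-valued*. A pair $(x,p)$ satisfies *$\epsilon$-complementary slackness* ($\epsilon$-CS) [BHT87] if, for all $e$, $f_e(x_e)<\infty$ and

$$f_e^-(x_e)-\epsilon\le t_e(p)\le f_e^+(x_e)+\epsilon .$$

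Equivalently, $x_e\in\partial q_e(t)$ for some $t$ within $\epsilon$ of $t_e(p)$.

The $\epsilon$-relaxation and auction methods of [BPT97], [BPT98] halve $\epsilon$ in $O(N^3)$ operations, whatever the cost functions and supplies may be. The method of Karzanov and McCormick [KaM97] does so in $O(NA\ln N)$ operations. Ill-conditioning has no effect on these bounds. We ask how much this immunity must cost, and show that it costs almost nothing.

An *operation* is an arithmetic operation or comparison on real numbers, or an evaluation of one $q_e$ at one point. An evaluation takes a constant number of the simple operations of [BPT98]: find a flow $\xi$ with $t\in\partial f_e(\xi)$, and form $\xi t-f_e(\xi)$. We make no claim about bit complexity.

**Theorem:** *Let $\epsilon^0>\epsilon>0$ and $p^0$ be given, where $p^0$ satisfies $\epsilon^0$-CS with some feasible flow, which need not be known. A feasible flow and a price vector satisfying $\epsilon$-CS can be found deterministically in*

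$$A^{1+o(1)}\lceil\log_2(\epsilon^0/\epsilon)\rceil$$

*operations. The term $o(1)$ depends on $A$ only.*

Since the output has $A$ entries, the dependence on network size is optimal up to the factor $A^{o(1)}$.

Three other lines of work are relevant. The first scales the flows [Min86], [HoS90], and its bounds depend on their magnitudes. Végh [Veg16] removed this dependence for quadratic costs, with a bound of $O(A^4\log A)$.

The second consists of the recent fast flow algorithms. For linear costs and polynomially bounded integer data, these run in almost linear time [CKL22], [BCK23], and even in nearly linear expected time [Wic26]. Convex costs are treated in [CKL22, Section 10]. That result requires self-concordant barriers and quasi-polynomial bounds on the data, and it guarantees a small additive error in the total cost. Such a guarantee says nothing about arcs whose flows are exponentially smaller than the rest, whereas $\epsilon$-CS constrains every arc equally.

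The third seeks bounds that are independent of the capacities. The published bounds for general networks are of order at least $NA$. This is so for the convex integer dual problem [AHO03], for linear costs [GoT90], and even for maximum flow [Orl13], [DOS25]. Our bound applies to these cases too (see the Corollary in Section 5). General convex costs pose a further difficulty. While $\epsilon$ is halved, a price differential can move by order $N\epsilon$, so direct piecewise linearization produces order $NA$ arcs.

Our method keeps, for each arc, a log-concave density that expresses a belief about its optimal price differential. A clock $\lambda$ runs from $0$ to $\infty$, and flows of size about $1/\lambda$ are resolved at time $\lambda$. There may be order $A$ relevant scales, so we cannot examine every arc at each of them. We charge all the work to the growth of the densities at the optimal differentials.

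Several ingredients are borrowed. Steps along minimum ratio cycles with lazy updates come from [CKL22]. Their use with one potential over a changing problem comes from [BLS23], [CKL24], and our main external tool is the data structure of [CKL24]. Contracting arcs and skipping empty scales follow [Orl93]. The densities are those of continuous exponential weights [Cov91] and of the entropic barrier [BuE15]. The exponential penalty in Section 3 is in the spirit of [She13].

Section 2 reduces the Theorem to a problem on a grid and introduces the densities and data structures. Section 3 shows how to route a sparse supply vector in time almost proportional to its support. Section 4 presents and analyzes the main method. Section 5 recovers an exactly feasible flow and completes the proof. The factor $A^{o(1)}$ is large, and we report no computational results.

## 2. THE ALGORITHMIC FRAMEWORK

Let $m$ be the least power of two that is at least $N$, $A$, and a sufficiently large absolute constant. The constants in $O$, $\Omega$, and $\Theta$ are absolute. For arc lengths $\ell$, write $\|z\|_\ell=\sum_e\ell_e|z_e|$.

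**The Grid Problem**

We call (D) a *grid problem* if each $q_e$ is affine between consecutive integers, and $q$ has an integer minimizer $p^*$ with $|t_e(p^*)|\le 2m$ for all $e$. To *solve* it is to find an integer $p$ and a flow $x$ with $\operatorname{div}x=s$ and $x_e\in\partial q_e(t_e(p))$ for all $e$.

**Proposition 1:** Suppose $p^0$ satisfies $2\epsilon$-CS with a feasible flow $x^0$. Let $\tilde q_e$ interpolate linearly the values $q_e(t_e(p^0)+\epsilon k)/\epsilon$ at the integers $k$. Then the $\tilde q_e$ and $s$ define a grid problem. If $(x,p)$ solves it, then $x$ is feasible for (P) and satisfies $\epsilon$-CS with $p^0+\epsilon p$.

**Proof:** Let $\tilde q$ be the new dual function. The slopes of $\tilde q_e$ are at least $x^0_e$ on $[2,\infty)$ and at most $x^0_e$ on $(-\infty,-2]$. Suppose the sorted entries of an integer vector $p$ have a gap of 3 or more, and lower the prices above the gap by 1. The change in $\tilde q$ is at most the supply of the lowered nodes minus their net outflow under $x^0$, which is zero. Adding a constant to all prices does not change $\tilde q$. Hence $\tilde q$ attains its minimum over integer vectors at some $p^*$ whose gaps are at most 2.

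For real $p$, the value $\tilde q(p)$ is the average of $\tilde q(\lfloor p+\theta\mathbf 1\rfloor)$ over $\theta\in[0,1)$. So $p^*$ is a global minimizer.

Finally, if $x_e\in\partial\tilde q_e(k)$, then $x_e$ lies between the slopes of the two chords of $q_e$ that meet at $t_e(p^0)+\epsilon k$. It is therefore a subgradient of $q_e$ within distance $\epsilon$ of that point. **Q.E.D.**

From now on we consider a grid problem. We fix $p^*$ and put $t^*_e=t_e(p^*)$. The set

$$P=\{x\mid \operatorname{div}x=s,\ x_e\in\partial q_e(t_e^*)\text{ for all }e\}$$

is nonempty because $0\in\partial q(p^*)$. The symbol $x^*$ denotes an *arbitrary* element of $P$. Neither $p^*$ nor $x^*$ is known to the method.

**Densities and Records**

Fix an arc and drop its subscript. For $\lambda\ge0$ and $X\in\Re$, let $\nu$ be the probability density on $[-3m,3m]$ proportional to $e^{\phi(t)}$, where

$$\phi(t)=Xt-\lambda q(t).$$

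One should think of $X/\lambda$ as the flow of the arc. Let $\mu$ and $\sigma$ be the mean and standard deviation of $\nu$. Since $\nu$ is log-concave, standard estimates [LoV07, Section 5] give an absolute constant $c\in(0,1)$ such that

$$\nu(t)\le \frac{e^{-c|t-\mu|/\sigma}}{c\sigma}\ \text{ for all }t,\qquad \nu(t)\ge \frac c\sigma\ \text{ if }|t-\mu|\le c\sigma. \tag{1}$$

The *potential* of the arc is $H=-\ln\nu(t^*)$. By (1),

$$H\ge\ln(c\sigma)+c|t^*-\mu|/\sigma. \tag{2}$$

Let $\delta=m^{-o(1)}$ be a small power of two, to be fixed in Section 4. A *record* taken at $(\lambda,X)$ consists of four numbers:

- a *length* $\ell\in[c\sigma/16,c\sigma/4]$ that is a power of two;
- an *estimate* $\tau$ with $|\tau-\mu|\le\delta\ell$ that is a multiple of $\delta\ell/2$;
- a *base flow* $y\in\partial q(\tau)$;
- the number $D=\max\{J(\tau-\ell),J(\tau+\ell)\}$, where $J(t)=q(t)-q(\tau)-y(t-\tau)\ge0$.

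For the analysis, put

$$G(t)=q(t)-q(t^*)-x^*(t-t^*)\ge0,\qquad W=G(\tau)+D.$$

The next proposition shows that $W$ bounds the error of the base flow, and also measures how fast the potential falls.

**Proposition 2:** Let a record be taken at $(\lambda_0,X_0)$.

(a) We have $\lambda_0D=O(1)$ and $\ell|x^*-y|\le W$.

Now let $(\lambda,X)=(\lambda_0+\Delta,\ X_0+\Delta y+\zeta)$, where $\Delta\ge0$, $\Delta D=O(1)$, and $\ell|\zeta|\le4\delta$. Then:

(b) At $(\lambda,X)$ we have $\sigma=\Theta(\ell)$, $\ \ell|X-\lambda y|=O(1)$, and $\lambda G(\tau)\le(X-\lambda x^*)(\tau-t^*)+O(1)$.

(c) For an absolute constant $c_1>0$, the change of $H$ from $(\lambda_0,X_0)$ to $(\lambda,X)$ is at most

$$(X-X_0-\Delta x^*)(\tau-t^*)-c_1\Delta W+O(\delta)\,\ell|\zeta|.$$

(d) A record at $(\lambda,X)$ can be computed in $m^{o(1)}$ operations.

**Proof:** Let $\phi_0,\nu_0,\mu_0$ refer to $(\lambda_0,X_0)$. By (1), $\nu_0=\Theta(1/\ell)$ on $[\tau-2\ell,\tau+2\ell]$, so the concave function $\phi_0$ varies by $O(1)$ there. It has the supergradient $X_0-\lambda_0y$ at $\tau$. Hence $\ell|X_0-\lambda_0y|=O(1)$ and $\lambda_0D=O(1)$. Choosing the sign of $x^*-y$, we get

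$$0\le G(\tau\pm\ell)=G(\tau)+J(\tau\pm\ell)-\ell|x^*-y|.$$

This proves (a).

The new density is $\nu(t)=\nu_0(t)e^{\zeta(t-\tau)-\Delta J(t)}/E$, where $E$ is the normalizing constant. Since $J\le D$ on $[\tau-\ell,\tau+\ell]$, we have $E=\Omega(1)$. From (1) and $e^v\le1+v+v^2e^{|v|}$,

$$\int\nu_0(t)e^{\zeta(t-\tau)}dt\le1+|\zeta||\mu_0-\tau|+O(\zeta^2\ell^2)=1+O(\delta)\ell|\zeta|.$$

We have $J\ge D$ on one of the intervals $[\tau+\ell,\tau+2\ell]$ and $[\tau-2\ell,\tau-\ell]$, and that interval contributes $\Omega(1)$ to the integral. As $1-e^{-\Delta D}=\Omega(\Delta D)$, it follows that

$$E\le1+O(\delta)\ell|\zeta|-\Omega(\Delta D).$$

By direct substitution, the change of $H$ equals $(X-X_0-\Delta x^*)(\tau-t^*)-\Delta G(\tau)+\ln E$. This proves (c).

Since $E=\Theta(1)$ and $\delta$ is small,

$$\nu(\tau)=\Theta(1/\ell),\qquad \nu(t)\le O(1/\ell)\,e^{-\Omega(|t-\tau|/\ell)}. \tag{3}$$

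Thus $\sigma=\Theta(\ell)$ and $\phi(\tau)-\phi(t^*)\ge-O(1)$. The left side of the last inequality is $(X-\lambda x^*)(\tau-t^*)-\lambda G(\tau)$. Also $X-\lambda y=X_0-\lambda_0y+\zeta$. This proves (b).

For (d), consider the functions $v^k\nu(\tau+\ell v)/\nu(\tau)$ for $k=0,1,2$. By (3) and the unimodality of $\nu$, they have total variation $O(1)$ and exponentially small tails. Riemann sums of mesh $\delta^2$ over $|v|\le1/\delta$ therefore give their integrals within $O(\delta^2)$. This determines $\mu$ and $\sigma$ within $O(\delta^2\ell)$. The exponentials are needed only to accuracy $\delta^{O(1)}$, and the integers adjacent to a point are found by bisection. **Q.E.D.**

**Cycles and Implicit Flows**

We use the dynamic minimum ratio cycle data structure of Chen, Kyng, Liu, Meierhans, and Probst Gutenberg in the following form.

**Proposition 3** [CKL24, Section 3]**:** There are a number $\gamma=m^{o(1)}$, $\gamma\ge2$, and a deterministic data structure with the following properties. It holds a graph of size $O(m)$ under arc insertions and deletions. Each arc has a length $\ell_e>0$ and a gradient $\tau_e$, given as fixed-point numbers of $O(\log m)$ bits. The structure maintains a forest whose nodes and edges are copies of nodes and arcs of the graph, with incidences preserved and with at most $\gamma$ copies of each arc. Given a tolerance $\alpha>0$, it does one of two things:

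(i) It certifies that $\tau\cdot z\ge-\alpha\|z\|_\ell$ for every circulation $z$.

(ii) It returns a closed walk, made of at most $\gamma$ arcs and forest paths, whose signed gradient sum is at most $-\alpha/\gamma$ times its length.

Initialization takes $\gamma m$ operations. An update or query takes $\gamma$ amortized operations, including the changes to the forest.

The length of a walk counts every traversal. Update sequences of any length are handled by restarting after every $m$ updates.

As in [CKL22], [CKL24], we store the forest in dynamic trees [SlT83]. We store a fixed spanning tree of the network in the same way. This provides two devices.

A *register* holds a flow vector. In $m^{o(1)}$ amortized operations we can add to it a multiple of a returned walk or of a tree path, or read one coordinate. The flow of an arc is an explicit number plus the flows on its copies. A copy passes its flow to the explicit number when it leaves the forest. A register is cleared by zeroing the cells written since it was last cleared.

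A *meter* records traffic. Sending $\theta$ units along a walk *charges* $|\theta|\ell_e$ to arc $e$ for each traversal, and the total charge is the *length* of this step. Given a threshold $\delta=m^{-o(1)}$, we can *flag* arcs so that, since its meter was last reset, a flagged arc has been charged at least $\delta$ and an unflagged arc less than $2\delta$.

To do this, let a copy pass its charge to its arc when it leaves the forest, or when the charge reaches $\delta$ divided by the maximum number of copies. Such copies are found by path minimum queries. An arc is flagged once it has received $\delta$. The extra work is $m^{o(1)}$ per step and per unit of charge. Several instances of the data structure can share the same meters.

## 3. THE ROUTING METHOD

For a node vector $b$ with zero sum, let $\operatorname{opt}(b)=\min\{\|z\|_\ell\mid\operatorname{div}z=b\}$.

**Proposition 4:** There is a number $\beta=m^{o(1)}$, $\beta\ge2$, with the following property. Suppose an instance of Prop. 3 holds the network and one extra node $o$, with zero gradients and with lengths in $[m^{-8},m]$. Let $b$ have zero sum and $k$ nonzero entries. In $km^{o(1)}$ amortized operations we can add to a register a flow $F$ with $\operatorname{div}F=b$, by steps of total length at most $\beta\operatorname{opt}(b)$.

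**Proof:** Assume first that $\operatorname{opt}(b)\le k$, so that $\|b\|_\infty\le m^9$. For a small absolute constant $c'$, put

$$Z=\lceil e^{\sqrt{\ln m\ln\gamma}}\rceil,\quad L=\lceil3\ln m\rceil,\quad \alpha=\frac{c'}{ZL},\quad \eta=\frac{c'\alpha}{\gamma},\quad n=\lceil\alpha^{-2}\rceil .$$

Start with $F=0$. Perform one stage for each $M=m^{-9},Zm^{-9},Z^2m^{-9},\dots$, ending with the first $M\ge m^3$. At the start of a stage, let $r=b-\operatorname{div}F$, and let $a$ be the total length of the earlier steps. We maintain that $r$ vanishes outside the support of $b$ and that $M\|r\|_\infty\le ZL$.

For each node $i$ in the support of $b$, introduce a variable $u_i$, initially zero. Insert an arc $(i,o)$ with gradient $M\sinh u_i$ and length $M\cosh u_i$, each computed within $\eta M$. These arcs have their own meters, with threshold $\eta$. When one is flagged, its data are recomputed and its meter is reset. The stage repeats the following two steps $n$ times.

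**Step 1:** While a query with tolerance $\alpha$ returns a walk, take a step of length $\eta$ along it. Add its network part to $F$, and add $M$ times its flow on $(i,o)$ to $u_i$.

**Step 2:** Add $Mr/n$ to $u$, and recompute the data of the $k$ arcs.

At the end of the stage $u=M(b-\operatorname{div}F)$, and the $k$ arcs are deleted.

Let $\Phi=\sum_i\cosh u_i$. The stored data of $(i,o)$ are always within $O(\eta)M\cosh u_i$ of their exact values. Hence each step in Step 1 changes $\Phi$ by at most

$$-\alpha\eta/\gamma+O(\eta^2)\le-\alpha\eta/(2\gamma).$$

There is a flow $z$ with $\operatorname{div}z=r$ and $\|z\|_\ell\le k+a$. Together with the flows $-r_i$ on the arcs $(i,o)$, it forms a circulation. The certificate that ends Step 1 therefore gives

$$\sum_iMr_i\sinh u_i\le\alpha(k+a)+O(\alpha ZL)\Phi .$$

The second order term in Step 2 is $O((ZL/n)^2)\Phi$. So for small $c'$, Step 2 increases $\Phi$ by at most $(\alpha(k+a)+\Phi)/n$.

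Now $\Phi$ starts at its minimum value $k$. It follows that $\Phi=O(k+\alpha a)$ throughout the stage, and that its total increase, and hence its total decrease, is $O(k+\alpha a)$. The steps of the stage thus have total length $O(\gamma)(a+k/\alpha)$. In other words, a stage multiplies $a+k/\alpha$ by $O(\gamma)$.

There are $O(\ln m/\ln Z)$ stages, so $a\le km^{o(1)}$ throughout. In particular $\Phi\le m^2$, so $\|u\|_\infty\le L$, as the next stage requires. After the last stage, the remaining supplies are at most $L/m^3$ in absolute value. We route them on the spanning tree, using length at most $k$. The total length is at most $\beta_0k$ for some $\beta_0=m^{o(1)}$, and the work is $km^{o(1)}$.

For general $b$, scaling shows that any guess $\omega\ge\operatorname{opt}(b)$ yields total length at most $\beta_0\omega$. We have $m^{-8}\|b\|_\infty\le\operatorname{opt}(b)\le m^3\|b\|_\infty$. Try guesses by doubling from the lower bound, using a scratch register, and abort any trial that violates the above bounds on $\Phi$ or on length. The first completed trial has $\omega\le2\operatorname{opt}(b)$, and it proves that $\operatorname{opt}(b)\le\beta_0\omega$. A final run with the guess $\beta_0\omega$ gives the result with $\beta=2\beta_0^2$. **Q.E.D.**

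## 4. THE PRICE DENSITY METHOD

Let $c_2$ be a sufficiently small absolute constant, and put

$$\rho=\lceil e^{\sqrt{\ln m\ln\beta}}\rceil,\qquad d=\lceil13\ln m/\ln\rho\rceil,\qquad B=(3\beta)^{d+1},\qquad\kappa=c_2/B.$$

Let $\delta$ be the largest power of two not exceeding $c_2\kappa/\gamma$. The numbers $\rho,d,B,1/\kappa,1/\delta$ are all $m^{o(1)}$.

Each arc is either *live* or *frozen*. A live arc has a number $X_e$, a record $(\ell_e,\tau_e,y_e,D_e)$, and a meter with threshold $\delta$. Initially $\lambda=0$, $X=0$, and all arcs are live. The densities are then uniform, and we take records with $\tau=0$.

The frozen arcs partition the nodes into connected *components*. For a vector $z$ on the live arcs, let $\operatorname{Div}z$ be the vector of net outflows from the components. Let $\bar s$ be the vector of their supplies, so that $\operatorname{Div}x^*=\bar s$. The *surplus* vector is $g=\bar s-\operatorname{Div}y$. Unless stated otherwise, norms and inner products of arc vectors range over the live arcs, and $W$ is the sum of $W_e$ over the live arcs.

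We keep two instances of Prop. 3, both with lengths $\ell$. The first has gradients $\tau$, and the second is used for routing. There are three basic operations.

(a) To *refresh* a live arc, take a new record at the current $(\lambda,X_e)$ and reset the meter. If the new length is at most $m^{-3}$, *freeze* the arc: round $\tau_e$ to the nearest integer and set $\ell_e=m^{-8}$.

(b) To *settle*, refresh all flagged live arcs and query the first instance with tolerance $\kappa/2$. If it returns a walk, add to $X$ a step of length $\delta$ along it, charge the meters, and repeat.

(c) To *advance* by $h$ at *rate* $x$, add $h$ to $\lambda$ and $hx$ to $X$.

We would like to advance at a rate that conserves flow and stays close to $y$. Since $y$ and $\ell$ keep changing, the rate is corrected on a hierarchy of clock intervals. For an interval $I=[\lambda_I,\lambda_I+h_I)$, call a live arc *recent for $I$* if it has been refreshed at a clock value greater than $\lambda_I-h_I/2$. An arc may become recent while $I$ is being processed.

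**Typical Phase of the Price Density Method**

**Step 1:** Let $\Lambda$ be the least number with $\Lambda\ge\lambda$ such that $\Lambda D_e\ge1$ for some live arc $e$, or $\Lambda|g_K|\ge m^{-5}$ for some component $K$. If there is none, terminate. Otherwise advance to $\Lambda$ at rate $y$.

**Step 2:** Refresh once each live arc with $\Lambda D_e\ge1$, and settle.

**Step 3:** Process the interval $[\Lambda,2\Lambda)$, which has level 0.

**Processing an Interval $I$**

**Step A:** If $I$ has level 0, put $\hat x=y$. Call a component $K$ *active* if $\Lambda|g_K|\ge m^{-5}$. Let $b$ equal $g$ on the active components and zero elsewhere, and adjust one active entry, if there is one, so that the sum is zero.

If $I$ has a parent $I'$, put $\hat x_e=y_e$ for the arcs recent for $I'$ and $\hat x_e=x_e^{I'}$ for the other live arcs. Let $b=\operatorname{Div}(x^{I'}-\hat x)$.

**Step B:** Place each entry of $b$ at one node of its component. Route $b$ by Prop. 4, with the lengths of the arcs recent for $I$ temporarily reduced to $m^{-8}$. Let $F^I$ be the resulting flow and $a_I$ the total length of its steps. Charge the meters as if these steps were multiplied by $h_I$. Put $x^I=\hat x+F^I$ on the live arcs, and settle.

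**Step C:** If the level of $I$ is less than $d$ and some arc is recent for $I$, divide $I$ into $\rho$ equal intervals of the next level and process them in order. Otherwise advance to the end of $I$ at rate $x^I$.

Recent arcs are almost free in Step B. This allows the cost of routing to be bounded in terms of records that have already been in force for a time $h_I/2$. The flow placed on recent arcs is rerouted at the next level.

Four observations will be used.

1. Every live arc satisfies $\lambda D_e=O(1)$ at all times. During an advance of positive length in Step 1, $\lambda D_e\le1$. In Step 3, we have $\lambda\le2\Lambda$, and each record either has $\Lambda D_e<1$ or was taken at a clock value of at least $\Lambda$. In the latter case Prop. 2(a) applies.

2. In a phase, $\operatorname{Div}x^I=\bar s-r$ for every $I$. Here $r$ is the vector $g-b$ of level 0, with entries added when components merge, and $\Lambda\|r\|_1\le2m^{-4}$. Including Step 1, a phase therefore contributes at most $3m^{-4}$ to $\int\|\operatorname{Div}x-\bar s\|_1d\lambda$, where $x$ is the rate. Settling does not change $\operatorname{Div}X$, except by merging components.

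3. Suppose that $e$ is not recent for $I$ at some moment after $x^I$ is defined. Then $x^I_e-y_e$ is a sum of terms $F_e^{I''}$, where $I''$ ranges over $I$ and some of its ancestors, and $e$ is not recent for any of these intervals. To see this, note that the sum is $F^I_e$ if $I$ has level 0 or if $e$ was recent for the parent in Step A. Otherwise $e$ is still not recent for the parent, and induction applies. Each term was thus routed using the present length of $e$, and was charged since its last refresh.

4. The intervals of one level are disjoint. So are their *windows* $(\lambda_I-h_I/2,\lambda_I]$, because $\Lambda$ at least doubles from phase to phase. Hence one refresh makes its arc recent, during processing, for at most two intervals of each level.

Call an initial part of the run *regular* if it satisfies three conditions:

- it has at most $m^2$ phases;
- every freezing in it sets $\tau_e=t_e^*$;
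- every live arc satisfies $\ell_e|\zeta_e|\le4\delta$ throughout, where $\zeta_e$ is defined from its current record as in Prop. 2.

By observation 1, Prop. 2 applies throughout a regular part. By observation 2,

$$\|\operatorname{Div}X-\lambda\bar s\|_1\le\int\|\operatorname{Div}x-\bar s\|_1\,d\lambda\le3m^{-2} \tag{4}$$

in such a part. We will show that the whole run is regular.

Call a state *settled* if the certificate of Prop. 3(i) holds for $\tau,\ell$ with tolerance $\kappa/2$. The initial state is settled. Every routing and every advance starts in a settled state, and an advance does not change $\tau$ or $\ell$.

**Proposition 5:** In a settled state of a regular part, every vector $z$ on the live arcs satisfies

$$(\tau-t^*)\cdot z\le\kappa\|z\|_\ell+O(m^2)\|\operatorname{Div}z\|_1. \tag{5}$$

Moreover, for every $x^*\in P$,

$$\lambda W=O(m),\qquad \lambda\|x^*-y\|_1=O(m^4). \tag{6}$$

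**Proof:** A cycle of frozen arcs has gradient sum zero. On any other simple cycle, the frozen arcs make up at most half the length. So no cycle has gradient sum below $-\kappa$ times the length of its live arcs. By shortest path duality, there are prices $\pi$ with $|\tau_e-t_e(\pi)|\le\kappa\ell_e$ on live arcs and $t_e(\pi)=t^*_e$ on frozen arcs.

The vector $\pi-p^*$ is constant on components, and its entries differ by $O(m^2)$. The identity

$$(\tau-t^*)\cdot z=(\tau-t(\pi))\cdot z+(\pi-p^*)\cdot\operatorname{div}z$$

now gives (5).

Take $z=X-\lambda x^*$. By Prop. 2(a) and (b), $\|z\|_\ell\le O(m)+\lambda W$. By Prop. 2(b), observation 1, (4), and (5),

$$\lambda W\le(\tau-t^*)\cdot z+O(m)\le\kappa\lambda W+O(m).$$

This gives the first bound in (6). The second follows from Prop. 2(a), since live arcs have $\ell_e>m^{-3}$. **Q.E.D.**

Fix $x^*$. For an initial part of the run, let $R$ be the number of refreshes and $S$ the total length of the settling steps. Put

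$$T=\sum_Ih_Ia_I,\qquad V=\int W\,d\lambda,$$

where the sum is over the intervals routed so far.

**Proposition 6:** In a regular part, $T=O(B)(V+1)$. Moreover, at the start of an advance over an interval $I$ of level $d$, every live arc satisfies $h_I\ell_e|x^I_e-y_e|\le1/m$.

**Proof:** Consider Step B for $I$, and let $W_I$ be the sum of $W_e$ over the live arcs not recent for $I$. The vector $z=x^*-\hat x$ satisfies $\operatorname{Div}z=b+r$. We use it to bound $\operatorname{opt}(b)$.

By Prop. 2(a) and observation 3, the length of $z$ on the arcs not recent for $I$ is at most $W_I+\sum_{I''}a_{I''}$, where the sum is over the proper ancestors of $I$. Extend the flow of each such arc along frozen arcs to the chosen nodes of its end components. This adds at most $2m^{-7}$ per unit of flow, so it at most doubles the length.

An arc recent for $I$ is also recent for the parent, if there is one, so it has $z_e=x_e^*-y_e$. By (6), these arcs and their extensions contribute $O(m^{-3})/\Lambda$. Removing the discrepancy $r$ costs at most $m^2\|r\|_1=O(m^{-2})/\Lambda$. Thus

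$$a_I\le\beta\Big(2W_I+2\sum_{I''}a_{I''}+O(m^{-2})/\Lambda\Big). \tag{7}$$

The records counted in $W_I$ were in force throughout the window of $I$. So $h_IW_I$ is at most twice the integral of $W$ over that window. Let $T_i$ be the contribution of level $i$ to $T$. Multiply (7) by $h_I$ and sum over level $i$. The windows are disjoint, the descendants of $I''$ on level $i$ have total duration at most $h_{I''}$, and there are at most $m^2$ phases. Hence

$$T_i\le\beta\Big(4V+2\sum_{j<i}T_j+O(1)\Big).$$

Induction on $i$ gives $T=O(B)(V+1)$.

In the same way, (6) and (7) give $a_I=O(Bm)/\Lambda$, and so $\|F^I\|_\infty\le m^{10}/\Lambda$. The number $x^I_e-y_e$ is a sum of at most $d+1$ such entries and of the difference of two base flows from settled states of this phase. That difference is $O(m^4)/\Lambda$ by (6). On level $d$ we have $h_I\le\Lambda m^{-13}$, and always $\ell_e\le m$. The second claim follows. **Q.E.D.**

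In the next proposition, the potential $H_e$ of a frozen arc keeps the value it had when the arc was frozen.

**Proposition 7:** The whole run is regular, and $H_e=O(m\ln m)$ for every arc at all times. The quantities $R,S,T,V$, the number of phases, and the number of active components summed over the phases are all at most $m^{1+o(1)}$.

**Proof:** We prove the bounds for a regular initial part, and then show that the next operation preserves regularity.

At most $(S+T)/\delta$ refreshes are caused by flags. Consider a refresh in Step 2 caused by $\Lambda D_e\ge1$. If the old record was taken at a clock value of at most $\Lambda/2$, it has contributed at least $D_e\Lambda/2\ge1/2$ to $V$. Otherwise it was taken after the start of the previous level 0 interval, and hence because of a flag. Therefore

$$R\le2(S+T)/\delta+2V. \tag{8}$$

Let $T'=\int\|x-y\|_\ell\,d\lambda$, where $x$ is the rate. In Step 1 the integrand is zero. By observation 3, the arcs that are not recent for the interval being advanced over contribute at most $T$ in all. Recent arcs occur only in advances on level $d$. By observation 4 and Prop. 6, they contribute at most $2R/m$. With (8) and Prop. 6, this gives

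$$T'\le O(B)(V+1)+m^{-1+o(1)}S. \tag{9}$$

Now sum Prop. 2(c) over all records, including the current ones. Each $H_e$ starts at $\ln(6m)$, and the terms $\ell|\zeta|$ sum to at most $S+T'$. We obtain

$$\sum_eH_e\le A\ln(6m)+\int(\tau-t^*)\cdot(dX-x^*d\lambda)-c_1V+O(\delta)(S+T'),$$

where the integral includes the settling steps.

A settling step is a circulation in the full network, so it is orthogonal to $t^*$. Also $\tau=t^*$ on frozen arcs. By Prop. 3(ii), these steps contribute at most $-\kappa S/(2\gamma)$ to the integral. In an advance, $\|x-x^*\|_\ell\le\|x-y\|_\ell+W$. By (4) and (5), the advances contribute at most $\kappa(T'+V)+O(1)$.

Substitute (9), and recall that $\kappa B=c_2$ and $\delta\le c_2\kappa/\gamma$. For small $c_2$ we get

$$\sum_eH_e+\frac{\kappa}{4\gamma}S+\frac{c_1}2V\le A\ln(6m)+O(1). \tag{10}$$

By Prop. 2(b), each density has $\sigma=\Omega(m^{-3})$ up to and including the moment of freezing. So (2) gives $H_e\ge-O(\ln m)$. It follows from (10) that $H_e=O(m\ln m)$ for each arc and that $S,V\le m^{1+o(1)}$. Prop. 6 and (8) then bound $T$ and $R$.

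By (6), an active component satisfies $m^{-5}\le\Lambda|g_K|\le O(m^4)$. Since $\Lambda$ at least doubles in each phase, a component is active in $O(\log m)$ phases before it or its surplus changes. A refresh affects at most two components. The total number of active components is thus $O((m+R)\log m)$. Every phase has a refresh in Step 2 or an active component, so the number of phases obeys the same bound.

It remains to check that regularity persists. The number of phases stays far below $m^2$. If an arc is about to be frozen, then $\sigma=O(m^{-3})$, and (2) gives $|t_e^*-\mu|=O(m^{-2}\ln m)$. The integer nearest to $\tau_e$ is therefore $t^*_e$.

Finally, $\zeta_e$ grows only in settling steps and advances. These start with no live arc flagged, so $e$ has been charged less than $2\delta$ since its record was taken. By observation 3, this charge covers the earlier settling steps and all advances, including the next, in which $e$ is not recent. One more settling step adds at most $\delta$ to $\ell_e|\zeta_e|$. The advances in which $e$ is recent add at most $2/m$, by observation 4 and Prop. 6. Hence $\ell_e|\zeta_e|\le4\delta$. **Q.E.D.**

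**Complexity Analysis**

**Proposition 8:** The price density method terminates after $m^{1+o(1)}$ operations.

**Proof:** By observation 4, at most $2R$ intervals of each level are divided. The lists of recent arcs used in Steps A and B have total size $O(\rho R)$ on each level, and they are read from a chronological list of the refreshes. So the number of intervals processed, and the total support of the vectors $b$, are at most $m^{1+o(1)}$. Prop. 4 bounds the work of routing by $m^{1+o(1)}$.

There are $S/\delta$ settling steps and $R$ refreshes, and the meters receive a total charge of at most $S+T$. Components are kept by set union, and the numbers $D_e$ and $|g_K|$ are kept in heaps.

The vectors $X$ and $x^I$ are never written out. For each level, one register holds the current $F^I$, and another holds the sum of $h_IF^I$ over the intervals routed so far. The sparse vectors $\hat x-x^{I'}$ and their weighted sums are stored explicitly. The rate is the sum of the current terms of these two kinds and of a base term, which is $y$ in Step 1 and the level 0 vector $\hat x$ in Step 3. A coordinate of the base term changes at most once per refresh, so its integral can be updated only when it changes.

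We obtain $X_e$ by adding this integral, the settling steps, and the weighted sums, and subtracting the parts of the current intervals that have not yet elapsed. Thus one coordinate of $X$ or $x^I$ is read in $m^{o(1)}$ operations, and an advance only changes the clock. The result now follows from Props. 2(d), 3, and 7. **Q.E.D.**

## 5. RECOVERY OF AN EXACT FLOW

At termination we know $t^*_e$ for each frozen arc, but we do not know its flow. Write $\partial q_e(t^*_e)=[l_e,u_e]$. For a frozen arc, let $\lambda_e>0$ be the clock value at which it was frozen, and put $w_e=1/\lambda_e$. Let $\bar x_e$ be the base flow it had when the clock reached $\lambda_e$. For an arc that is never frozen, put $w_e=0$ and let $\bar x_e$ be its final base flow.

**Proposition 9:**

(a) Every $x\in P$ satisfies $|x_e-\bar x_e|\le O(m^4)w_e$ for all $e$.

(b) Some $x^\circ\in P$ satisfies $l_e+w_e/m\le x^\circ_e\le u_e-w_e/m$ for all $e$.

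**Proof:** (a) The clock reaches $\lambda_e$ in a settled state, so for frozen arcs the claim follows from (6). At termination $g=0$, and $D_e=0$ on all live arcs. We could therefore advance forever at rate $y$ without affecting (4) or the hypotheses of Prop. 2. Letting $\lambda\to\infty$ in (6) gives $x_e=y_e$ on the live arcs.

(b) Fix $x\in P$. Let $\mathcal G_\lambda$ be the directed graph that contains arc $e$ if $x_e\le u_e-1/\lambda$, and contains its reverse if $x_e\ge l_e+1/\lambda$. This graph grows with $\lambda$. We show by induction over the freezings that the ends of each frozen arc $e$ are strongly connected in $\mathcal G_{\lambda_e}$.

Consider the moment just before $e$ is frozen. For a live arc $e'$, the slope of $\phi$ on $[t^*_{e'},t^*_{e'}+1]$ is $X_{e'}-\lambda u_{e'}$. By Jensen's inequality, $H_{e'}$ is at least half this slope. The same argument applies on the left. So Prop. 7 gives

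$$\lambda l_{e'}-O(m\ln m)\le X_{e'}\le\lambda u_{e'}+O(m\ln m). \tag{11}$$

For $e$ itself, (1) gives $\nu(t_e^*\pm1)\le e^{-\Omega(m^3)}$, while $\nu(t^*_e)\ge e^{-O(m\ln m)}$. Hence

$$\lambda l_e+\Omega(m^3)\le X_e\le\lambda u_e-\Omega(m^3). \tag{12}$$

If $\mathcal G_\lambda$ contains both directions of $e$, there is nothing to prove. Suppose $x_e<l_e+1/\lambda$; the other case is symmetric. Put $z=X-\lambda x$ on the live arcs. Then $z_e=\Omega(m^3)$ by (12), and $\|\operatorname{Div}z\|_1\le1$ by (4).

Orient each live arc with $|z_{e'}|\ge m^{3/2}$ according to the sign of $z_{e'}$. By (11), these oriented arcs belong to $\mathcal G_\lambda$. They lead from the component of the head of $e$ to the component of its tail. Otherwise the reachable components would have a net inflow of at least $z_e-m^{5/2}>1$. By the induction hypothesis, any two nodes of one component are strongly connected in $\mathcal G_\lambda$. So $e$ lies on a directed cycle of $\mathcal G_\lambda$, which completes the induction.

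In the case just considered, push $w_e$ units around a simple such cycle. This gives a point of $P$ whose coordinate $e$ lies in $[l_e+w_e,u_e-w_e]$, where the upper bound follows from (12). If both directions of $e$ are present, $x$ itself is such a point. Let $x^\circ$ be the average of these points over the frozen arcs, or $x$ if there are none. **Q.E.D.**

We also use the static algorithm of [BCK23]. On a graph with $k\le O(m)$ arcs and integer data bounded by $m^{O(1)}$, it solves minimum cost flow problems deterministically in $km^{o(1)}$ operations. In particular it finds feasible integer circulations, and shortest paths when lengths may be negative (see also [CKL22]).

**Proposition 10:** A grid problem can be solved in $m^{1+o(1)}$ operations.

**Proof:** Run the price density method. Give each frozen arc the *box*

$$[l_e,u_e]\cap[\bar x_e-m^5w_e,\ \bar x_e+m^5w_e],$$

and give every other arc the box $\{\bar x_e\}$. A flow that satisfies $\operatorname{div}x=s$ and lies in all the boxes belongs to $P$. By Prop. 9, $x^\circ_e$ lies in its box, at distance at least $w_e/m$ from the ends.

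Let class 0 consist of the arcs with $w_e=0$. For $j=1,2,\dots$, let $\theta_j$ be the least $w_e$ among the remaining arcs, and let class $j$ consist of the remaining arcs with $w_e<m^8\theta_j$. Let $\mathcal N_j$ be the network with all classes above $j$ contracted. For increasing $j$, we construct flows on the classes up to $j$ that lie in their boxes and conserve flow in $\mathcal N_j$. For $j=0$ we take $\bar x$, since $g=0$ at termination.

For $j\ge1$, choose a maximal forest of class $j$ arcs in $\mathcal N_j$, and give the other class $j$ arcs the flows $\bar x_e$. Since flow is conserved in $\mathcal N_{j-1}$, there are unique forest flows that conserve it in $\mathcal N_j$. Call the result $x$. Then $x^\circ-x$ is a circulation in $\mathcal N_j$. Off the forest its entries are at most $2m^5w_e$ in absolute value, so all its entries are $O(m^{14})\theta_j$.

Decompose this circulation into at most $m$ conforming cycle flows [Roc84], and round their amounts down to multiples of $\xi=\theta_j/m^2$. Adding the rounded cycle flows to $x$ has the following effects:

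- An arc of class at most $j-2$ is unchanged, because every cycle through it has amount at most $2m^{-3}\theta_j<\xi$.
- An arc of class $j-1$ moves toward $x^\circ_e$ without passing it, and so stays in its box.
- An arc of class $j$ ends within $m\xi\le w_e/m$ of $x_e^\circ$, and so lies in its box.

Hence there is an integer circulation $z$ on classes $j-1$ and $j$ in $\mathcal N_j$ such that $x+\xi z$ lies in the boxes. The bounds on $z$ are $O(m^{16})$ in absolute value, and they are rounded to integers by bisection. We find such a $z$ by [BCK23] and replace $x$ with $x+\xi z$.

Each arc takes part in at most two of these problems, and its ends in them are found beforehand by set union. The contracted node sets form a laminar family, so the nodes can be numbered to make each set an interval. A balanced tree of partial sums then gives the surplus of any such set in $O(\log m)$ operations. The total work is $m^{1+o(1)}$, and the last class yields some $x\in P$.

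Finally, for each arc, find by bisection the interval of integers $t\in[-2m,2m]$ with $x_e\in\partial q_e(t)$. Requiring $t_e(p)$ to lie in this interval for every $e$ gives a system of difference constraints, which $p^*$ satisfies. One shortest path computation gives an integer solution $p$. **Q.E.D.**

**Proof of the Theorem:** Apply Props. 1 and 10 with the tolerances $\epsilon^0/2,\epsilon^0/4,\dots$, until the tolerance is at most $\epsilon$. The output of each application satisfies the hypothesis of the next. Since the graph is connected, $m=O(A)$. **Q.E.D.**

When the breakpoints of the dual costs are integers, the method gives an exact solution.

**Corollary:** *Suppose each $q_e$ is real-valued, convex, and affine between consecutive integers. Suppose also that a number $C\ge2$ is given such that (D) has a minimizer with $|t_e(p)|\le C$ for all $e$. Then an optimal flow and an integer optimal price vector can be found deterministically in $A^{1+o(1)}\log C$ operations.*

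**Proof:** Let $\epsilon^0$ be the least power of two that is at least $C$. Then $p^0=0$ satisfies $\epsilon^0$-CS with an optimal flow. Halve the tolerance until it equals 1. The prices remain integer, so the last grid problem is a translate of (D), and it is solved exactly. **Q.E.D.**

The Corollary covers piecewise linear arc costs on bounded intervals, with integer slopes and any number of real breakpoints. Read in the dual, it minimizes a sum of arbitrary real-valued convex functions of differences of integer variables. For that problem, the bound of [AHO03] is $O(NA\log(N^2/A)\log(NC))$.
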